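\documentclass[twoside,11pt]{article}

\usepackage{jmlr2e}
\usepackage{amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cd}{\mathcal{C}_d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\ShortHeadings{On Spurious Clusters of Convex Clustering}{}
\firstpageno{1}

\begin{document}

\title{On Spurious Clusters of Convex Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{--}
\maketitle

\begin{abstract}
Convex clustering is run without specifying the number of clusters, so it matters whether the clusters it reports are real. Existing guarantees say when well-separated groups are found. Whether a single group can be cut into several large clusters was understood only in dimension one. We answer this question in every dimension $d\ge2$. If the data have a density $f$ such that $f^{-1/(d-1)}$ is convex, for instance any log-concave density, then the second largest cluster has $o(n)$ points, simultaneously for all values of the hyperparameter. The condition is exact: a continuous density satisfies it if and only if none of its restrictions to convex sets is split. Under any weaker concavity exponent, a unimodal density can produce arbitrarily many large clusters. We also prove a version for arbitrary mixtures and a dimension-free bound for log-concave data. For log-concave data with $d\ge3$, we show that with high probability no solution has two clusters other than singletons.
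\end{abstract}

\begin{keywords}
Convex clustering, bounding balls, spurious clusters, log-concavity, localization.
\end{keywords}

\section{Introduction}
A clustering algorithm can fail by merging different groups or by cutting one group into pieces. The second failure is built into k-means clustering, which returns $k$ large clusters even on a single Gaussian. Convex clustering \citep{Pelckmans05,Hocking11,Lindsten11} is often described as a relaxation of k-means. It is natural to ask whether it invents clusters in the same way.

We study the unweighted problem. For data $x_1,\dots,x_n\in\R^d$ and $\lambda>0$, it computes the prototypes
\begin{equation}\label{maineq}
(\bar u_1,\dots,\bar u_n)=\arg\min_{u_i\in\R^d}\ \frac12\sum_{i=1}^n\|x_i-u_i\|^2+\lambda\sum_{j<i}\|u_i-u_j\|,
\end{equation}
where the norm is Euclidean. Points with equal prototypes form a cluster. Clusters only merge as $\lambda$ grows \citep{Chiquet17}, so the solutions form a dendrogram.

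Most of the theory concerns the first failure. Well-separated groups are recovered for suitable $\lambda$ \citep{Zhu14,Panahi17,Sun21}, and so are the cores of well-separated Gaussians \citep{Jiang20}. Two nearby balls are not separated \citep{Dunlap24}. On the second failure, the closest result is due to \citet[Corollary 1]{Radchenko17}. For a continuous, strictly unimodal density on the line with finite mean, they show that every split in the dendrogram has a negligible side. Their analysis uses the order of the line. It covers the $l_1$ penalty, which decouples the coordinates, but not \eqref{maineq} with $d\ge2$.

Our starting point is the work of \citet{Nguyen21}. They proved that the clusters of any dataset lie in disjoint \emph{bounding balls} whose radii are proportional to the cluster sizes. They suggested informally that a distribution with connected support leads to one cluster in the limit, for suitable $\lambda$. They also observed abrupt changes of the solution on unstructured data. Connected support cannot prevent splitting at every $\lambda$, as Gaussian mixtures show. This leaves the question of which distributions convex clustering regards as one group.

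In this paper, we show that the deciding property of a density $f$ is the \emph{convexity of $f^{-1/(d-1)}$}. Under this condition, convex clustering \emph{never produces two large clusters}, however $\lambda$ is tuned. The condition holds for all Gaussian, log-concave and Student distributions. Conversely, when a continuous density violates it, some convex piece of the distribution is split. In particular, unimodality is not enough for $d\ge2$. We further obtain 1) a bound for log-concave data that does not depend on the dimension and 2) the shape of the whole dendrogram, down to clusters of size two.

The proof compares two inequalities for the mass just outside the bounding balls. Optimality in \eqref{maineq} bounds this mass from above. Concavity bounds it from below, through the localization lemma of \citet{Lovasz93}. The exponent $-1/(d-1)$ is known to be the limit of localization arguments for isoperimetry \citep{Chandrasekaran09}, and it enters here for the same reason: it makes the one-dimensional problems unimodal. Isoperimetry alone does not answer our question, because two bounding balls may almost touch. Our two inequalities agree to leading order for the uniform distribution on a segment, so both are needed with their sharp constants.

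Section 2 proves the upper bound. Section 3 proves the lower bound and the main theorem, and Section 4 proves the converse. Section 5 treats high dimensions and the dendrogram. We end with a summary and open questions.

\section{Few Points Lie Near the Boundary of a Bounding Ball}

\textbf{Notations.} We write $B(c,r)$ for the open ball, which is empty if $r\le0$, and $t_+=\max(t,0)$. A cluster $V_l$ is a set of indices. It has size $n_l$ and mean $c_l$, and we put
\[
r_l=\lambda n_l,\qquad B_l=B(c_l,r_l).
\]
A \emph{tube} of radius $\eta$ is the set of points within distance $\eta$ of a line. We use two known facts.

\begin{lemma}\label{known}
\textbf{(Bounding balls and fusion.)}
\begin{enumerate}
\item \citep[Theorem 3]{Nguyen21} The balls $B_l$ are disjoint and $x_i\in B_l$ for $i\in V_l$. Hence $V_l=\{i:x_i\in B_l\}$.
\item (\citealp{Chiquet17}; \citealp[Theorem 1]{Jiang20}) Let $I$ be a set of indices whose points have mean $\bar x$. Suppose that there are vectors $z_{ij}=-z_{ji}$ with $\|z_{ij}\|\le1$ and $x_i-\bar x=\lambda\sum_{j\in I}z_{ij}$ for all $i\in I$. Then $I$ is contained in one cluster, whatever the other points are.
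\end{enumerate}
\end{lemma}
Taking $z_{ij}=(x_i-x_j)/(\lambda|I|)$, we see that any $N$ points of diameter at most $\lambda N$ lie in one cluster.

\begin{lemma}\label{gap}
\textbf{(Points near the boundary.)} Let $V$ be a cluster with mean $c$, and let $r=\lambda|V|$.
\begin{enumerate}
\item For all $t\in\R$ and $v\in\R^d$,
\[
\lambda\sum_{j\notin V}\big(r+t-\|x_j-c-v\|\big)_+\le\frac{t^2+\|v\|^2}{2}.
\]
\item For all $s>0$, at most $4s/\lambda$ points of $V$ lie outside $B(c,r-s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The optimality condition of \eqref{maineq} is $x_i=\bar u_i+\lambda\sum_jz_{ij}$, where $z_{ij}=-z_{ji}$, $\|z_{ij}\|\le1$, and $z_{ij}$ is the direction of $\bar u_i-\bar u_j$ whenever this vector is nonzero. Let $m$ be the prototype of $V$. For $j\notin V$, let $\theta_j$ be the direction of $\bar u_j-m$. Averaging over $V$ gives $c=m-\lambda\sum_{p\notin V}\theta_p$. Therefore
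\begin{align}
x_i-c&=\lambda\sum_{j\in V}z_{ij}&&(i\in V),\label{inside}\\
x_j-c&=(\bar u_j-m)+r\theta_j+\lambda\sum_{p\notin V}(z_{jp}+\theta_p)&&(j\notin V).\label{outside}
\end{align}

\textbf{Part 1.} We use the identity with which \citet{Nguyen21} separate the balls. For nonzero vectors $y,y'$ with directions $\hat y,\hat y'$,
\begin{equation}\label{identity}
\ip{y-y'}{\hat y-\hat y'}=(\|y\|+\|y'\|)\,(1-\ip{\hat y}{\hat y'}).
\end{equation}
For $j,p\notin V$ put $K_{jp}=\ip{\theta_j}{z_{jp}+\theta_p}$. We claim that
\begin{equation}\label{kernel}
K_{jp}\ge0,\qquad K_{jp}+K_{pj}\ge1+\ip{\theta_j}{\theta_p}.
\end{equation}
If $\bar u_j=\bar u_p$, which includes $j=p$, then $\theta_j=\theta_p$ and both statements are immediate. Otherwise, \eqref{identity} with $y=\bar u_j-\bar u_p$ and $y'=m-\bar u_p$ gives the first. With $y=\bar u_j-m$ and $y'=\bar u_p-m$, it gives
\[
\ip{z_{jp}}{\theta_j-\theta_p}=\frac{\|y\|+\|y'\|}{\|y-y'\|}\,(1-\ip{\theta_j}{\theta_p})\ge1-\ip{\theta_j}{\theta_p}.
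\]
Adding $2\ip{\theta_j}{\theta_p}$ gives the second.

Let $A$ be the set of $j\notin V$ whose term in Part 1 is positive, and let $\Theta=\sum_{j\in A}\theta_j$. By \eqref{outside} and \eqref{kernel},
\[
\sum_{j\in A}\big(\ip{\theta_j}{x_j-c}-r\big)\ge\lambda\sum_{j,p\in A}K_{jp}\ge\frac\lambda2\big(|A|^2+\|\Theta\|^2\big).
\]
Since $\|x_j-c-v\|\ge\ip{\theta_j}{x_j-c-v}$, we conclude that
\[
\sum_{j\in A}\big(r+t-\|x_j-c-v\|\big)\le t|A|-\frac\lambda2|A|^2+\ip v\Theta-\frac\lambda2\|\Theta\|^2\le\frac{t^2+\|v\|^2}{2\lambda}.
\]

\textbf{Part 2.} We may assume $s<r$. Let now $A=\{i\in V:\|x_i-c\|\ge r-s\}$, and let $\theta_i$ be the direction of $x_i-c$. We have $\sum_{i,j\in A}\|\theta_i-\theta_j\|^2\le2|A|^2$. By \eqref{inside}, antisymmetry and the Cauchy--Schwarz inequality,
\[
|A|(r-s)\le\lambda|A|(|V|-|A|)+\frac\lambda2\sum_{i,j\in A}\|\theta_i-\theta_j\|\le|A|r-\Big(1-\frac1{\sqrt2}\Big)\lambda|A|^2.
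\]
Hence $\lambda|A|\le4s$.
\end{proof}

\section{Convex Clustering Does Not Split Concave Distributions}

\textbf{Notations.} From now on $d\ge2$. Let $\Cd$ be the class of probability distributions on $\R^d$ with a density $f$ such that
\[
\varphi=f^{-1/(d-1)}:\R^d\to(0,\infty]\quad\text{is convex}.
\]
It contains all log-concave densities. It also contains the densities with $f^{-1/d}$ convex, which define the convex measures of \citet{Borell75} and include the multivariate Student and Cauchy laws. For a dataset of size $n$, let
\[
S_n=\max_{\lambda>0}\ (\text{size of the second largest cluster at }\lambda),
\]
where the size is $0$ if there is only one cluster. Our main result is the following.

\begin{theorem}\label{main}
\textbf{(No spurious clusters.)} Let $x_1,x_2,\dots$ be independent samples from $\mu\in\Cd$. Then $S_n/n\to0$ almost surely.

More generally, for every $\varepsilon>0$ there is $\gamma>0$ such that, almost surely, the following holds for all large $n$. Add any finite collection of points to $x_1,\dots,x_n$ and choose any $\lambda>0$. Then at most one cluster contains at least $\varepsilon n$ of the original points and at most $\gamma n$ of the added points.
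\end{theorem}

No moment assumption is made. Both $\lambda$ and the added points may depend on the sample. The added points can, for example, be the other components of a mixture. Thus a mixture of $k$ distributions from $\Cd$, with any amount of overlap, yields at most $k$ clusters that are large and nearly pure.

\subsection{An Inequality on Lines}

\textbf{Notations.} Fix any two disjoint balls $B_l=B(c_l,r_l)$, $l=1,2$, and a number $0<\delta\le\min(r_1,r_2)/25$. Let $e$ be the direction of $c_2-c_1$, and put $e_1=e$, $e_2=-e$. Let $y_l(x)$ be the distance from $x$ to the line through $c_1$ and $c_2$, divided by $r_l$. Define
\begin{align*}
g_l(x)&=\big(r_l+\delta-\|x-c_l-\delta e_l\|\big)_+\,\one\{x\notin B_l\},\qquad G=r_1g_1+r_2g_2,\\
H_l(x)&=\delta^2\Big(\frac{r_1+r_2-50\delta}{r_l}+\frac{y_l(x)^4}{800}\Big)\one\{x\in B_l\}.
\end{align*}
The function $g_l$ lives on a thin crescent around $B_l$ that faces the other ball. We have $0\le g_l\le2\delta$, and $y_l\le1$ on $B_l$. A function on a line is \emph{unimodal} if its superlevel sets are intervals.

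\begin{lemma}\label{needle}
Let $\nu$ be a finite measure on a line in $\R^d$, with a unimodal density $w$ with respect to length. Then $\int G\,d\nu\ge\min_{l=1,2}\int H_l\,d\nu$.
\end{lemma}

\begin{proof}
Put $h=\min_l\nu(B_l)/(2r_l)$. We may assume $h>0$, so the line meets both balls. Let $v$ be its unit direction from $B_1$ to $B_2$, and put $v_1=v$, $v_2=-v$. Let $p_1$ be the point where it leaves $B_1$ and $p_2=p_1+Lv$, $L\ge0$, the point where it enters $B_2$. Define
\[
\theta_l=\frac{p_l-c_l}{r_l},\qquad a_l=\ip{\theta_l}{v_l}\in(0,1],\qquad b_l=1+\ip{\theta_l}{e_l}\in[0,2],\qquad\tau_l=b_l-2a_l.
\]

\textbf{Part 1: mass next to each ball.} We claim that
\begin{equation}\label{cumulative}
\int_0^sw(p_l+tv_l)\,dt\ge hs\qquad\text{for }0<s\le2\min(r_1,r_2).
\end{equation}
By symmetry take $l=1$, and write $w(t)$ for $w(p_1+tv)$. The two chords have lengths at most $2r_1$ and $2r_2$, so each contains a point where $w\ge h$. Call these points $t_1<0$ and $t_2>L$. By unimodality, $w\ge h$ on $[t_1,t_2]$. If $w(s)\ge h$, then $w\ge h$ on $[0,s]$ and we are done. Otherwise $s>t_2$ and $w<h$ on $[s,\infty)$, so
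\[
2hr_2\le\nu(B_2)\le\int_L^{L+2r_2}w\le\int_L^sw+h(L+2r_2-s).
\]
Thus $\int_L^sw\ge h(s-L)$. Adding $\int_0^Lw\ge hL$ proves \eqref{cumulative}.

\textbf{Part 2: one crescent.} For a unit vector $\theta$ we have $\|r\theta+z\|\le r+\ip\theta z+\|z\|^2/(2r)$. Taking $z=sv_l-\delta e_l$ gives
\[
g_l(p_l+sv_l)\ge\psi(s):=\Big(\delta b_l-a_ls-\frac{25\delta^2}{2r_l}\Big)_+\qquad(0\le s\le4\delta).
\]
The function $\psi$ is nonincreasing. Applying \eqref{cumulative} to its superlevel sets gives $\int g_l\,d\nu\ge h\int_0^{4\delta}\psi$. We integrate only up to $k\delta$, where $k=2+\tau_l\in[0,4]$, and drop the positive part. Since
\[
b_lk-\frac{a_lk^2}2=2(b_l-a_l)+\Big(1-\frac{a_l}2\Big)\tau_l^2,
\]
we obtain
\begin{equation}\label{onecrescent}
\int g_l\,d\nu\ge h\delta^2\Big(2+2\ip{\theta_l}{e_l-v_l}+\frac{\tau_l^2}2-\frac{50\delta}{r_l}\Big).
\end{equation}

\textbf{Part 3: both crescents.} The inner product in \eqref{onecrescent} can be negative for one ball, but the weighted sum over both balls cannot. Let $D=\|c_2-c_1\|\ge r_1+r_2$ and $\beta=\|e-v\|$. Then $r_1\theta_1-r_2\theta_2=De-Lv$, and so
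\[
2\sum_lr_l\ip{\theta_l}{e_l-v_l}=2\ip{De-Lv}{e-v}=(D+L)\beta^2.
\]
With $Q_l=\beta^2+\tau_l^2/2$, it follows that for each $l$,
\begin{equation}\label{twocrescents}
\int G\,d\nu\ge h\delta^2\big(2(r_1+r_2)-100\delta+r_lQ_l\big).
\end{equation}

\textbf{Part 4: the surplus.} We show that $y_l(x)^4\le400Q_l$ for every $x$ on the chord of $B_l$. This is clear if $Q_l\ge1$, so let $Q_l<1$. We have $\tau_l=1-\ip{\theta_l}{e_l}+2\ip{\theta_l}{e_l-v_l}$. Therefore
\[
\|\theta_l-e_l\|^2\le2|\tau_l|+4\beta\le5\sqrt{Q_l}.
\]
Since $x-c_l=r_l\theta_l-sv_l$ for some $0<s<2r_l$,
\[
y_l(x)\le\|\theta_l-e_l\|+2\beta\le(\sqrt5+2)\,Q_l^{1/4},
\]
and $(\sqrt5+2)^4<400$. For the index $l$ with $h=\nu(B_l)/(2r_l)$, the right side of \eqref{twocrescents} is therefore at least $\int H_l\,d\nu$.
\end{proof}

\subsection{The Two-Ball Inequality}

We use the localization lemma \citep{Lovasz93} in the following form. Let $F_1,F_2$ be lower semicontinuous integrable functions on $\R^d$ with positive integrals. Then there are $a,b\in\R^d$ and an affine function $\ell:[0,1]\to[0,\infty)$ such that
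\[
\int_0^1F_l\big((1-t)a+tb\big)\,\ell(t)^{d-1}\,dt>0\qquad(l=1,2).
\]

\begin{lemma}\label{twoball}
\textbf{(Two-ball inequality.)} Every $\mu\in\Cd$ satisfies $\int G\,d\mu\ge\min_{l=1,2}\int H_l\,d\mu$.
\end{lemma}

\begin{proof}
Suppose that $\int(H_l-G)\varphi^{-(d-1)}\,dx>0$ for both $l$. The functions $H_l-G$ are bounded and compactly supported. They are lower semicontinuous because the balls are open.

We first make $\varphi$ continuous. By dominated convergence, the two strict inequalities persist when $\varphi$ is replaced by $\varphi+\eta$ with $\eta>0$ small. The functions
\[
\varphi_k(x)=\inf_z\{\varphi(z)+\eta+k\|x-z\|\}
\]
are finite, convex and at least $\eta$. As $k\to\infty$ they converge to $\varphi+\eta$ outside the boundary of the convex set $\{\varphi<\infty\}$, hence almost everywhere. So the inequalities also hold for some $\varphi_k$.

Apply the localization lemma to $F_l=(H_l-G)\varphi_k^{-(d-1)}$. We have $a\ne b$, since $F_l$ is positive only in $B_l$. We obtain a measure $\nu$ on the segment $[a,b]$, with density $(\ell/\varphi_k)^{d-1}$, such that $\int H_l\,d\nu>\int G\,d\nu$ for both $l$. For $s>0$ the function $\ell-s\varphi_k$ is concave on the segment, so this density is unimodal. This contradicts Lemma \ref{needle}.
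\end{proof}

\subsection{Two Clusters Certify Non-Concavity}

\textbf{Notations.} For a set $Z$ of indices, let $\mu_Z$ be the empirical distribution of its points. Put
\[
\Delta(Z,\mu)=\sup|\mu_Z(B\setminus A)-\mu(B\setminus A)|,
\]
where $B$ is a ball and $A$ is a ball, a tube or the empty set.

\begin{theorem}\label{certificate}
\textbf{(Certificate.)} Let $V_1,V_2$ be different clusters of any dataset at any $\lambda>0$. Let $Z$ be any set of indices containing $V_1\cup V_2$. Then for every $\mu\in\Cd$,
\[
T:=\min_{l=1,2}\ \frac1{|Z|}\sum_{i\in V_l}y_l(x_i)^4\ \le\ 2\cdot10^4\sqrt{\Delta(Z,\mu)}.
\]
\end{theorem}

The statement is deterministic, and $T$ can be computed from the solution. Two large clusters keep the data away from the whole class $\Cd$, unless one of them is concentrated along the line through their means.

\begin{proof}
Assume $T>0$ and write $\Delta=\Delta(Z,\mu)$. Rescale the data, $\mu$ and $\lambda$ so that $\lambda|Z|=1$. By Lemma \ref{known}, $r_l=\mu_Z(B_l)\ge T$ and $r_1+r_2\le1$. Take $\delta=T/80000$.

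Lemma \ref{gap} with $t=\delta$ and $v=\delta e_l$ gives $\int g_l\,d\mu_Z\le\delta^2$. The sets $\{g_l>s\}$, $s>0$, are differences of two balls, and $g_l\le2\delta$. Hence
\[
\int G\,d\mu\le(r_1+r_2)\delta^2+2\delta\Delta.
\]
Each set $\{x\in B_l:y_l(x)^4>s\}$ is a ball minus a tube. Hence, for both $l$,
\begin{align*}
\int H_l\,d\mu&\ge\delta^2\Big(r_1+r_2-50\delta+\frac T{800}\Big)-\delta^2\Big(\frac1{r_l}+\frac1{800}\Big)\Delta\\
&\ge\delta^2\Big(r_1+r_2+\frac T{1600}\Big)-\delta\Delta.
\end{align*}
Lemma \ref{twoball} now gives $\delta T/1600\le3\Delta$, that is, $T^2\le3.84\cdot10^8\,\Delta$.
\end{proof}

\begin{proof}\textbf{of Theorem \ref{main}.}
The first statement follows from the second by adding no points. Assume $\varepsilon\le1/2$. Choose $R$ with $\mu(B(0,R))>1-\varepsilon/2$. Choose $\eta>0$ such that every tube of radius $\eta$ has mass at most $\varepsilon/4$. This is possible because $\mu$ has a density and, as $d\ge2$, thin tubes meet any fixed ball in uniformly small volume.

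Let $Y=\{1,\dots,n\}$. The sets in the definition of $\Delta$ are given by two quadratic inequalities, so they have finite VC dimension. Thus $\Delta(Y,\mu)\to0$ almost surely \citep{Vapnik71}. In particular, for large $n$, more than $(1-\varepsilon)n$ original points lie in $B(0,R)$, and every tube of radius $\eta$ contains at most $\varepsilon n/2$ of them.

Suppose that two clusters $V_1,V_2$ have the stated property, with $\gamma\le1$. If $\lambda\ge4R/n$, the original points in $B(0,R)$ lie in one cluster by Lemma \ref{known}, which leaves fewer than $\varepsilon n$ for any other. So $\lambda<4R/n$, and $r_l\le8R$.

Take $Z=Y\cup V_1\cup V_2$. Then $|Z|\le3n$ and $\Delta(Z,\mu)\le\Delta(Y,\mu)+2\gamma$. Each $V_l$ has at least $\varepsilon n/2$ points with $y_l\ge\eta/(8R)$. Theorem \ref{certificate} gives
\[
\frac\varepsilon6\Big(\frac\eta{8R}\Big)^4\le2\cdot10^4\sqrt{\Delta(Y,\mu)+2\gamma}.
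\]
This is false for large $n$ if $\gamma$ is small enough in terms of $\mu$ and $\varepsilon$.
\end{proof}

\section{The Concavity Condition Is Exact}

We say that a distribution \emph{has $k$ large clusters} if there are constants $\Lambda,\varepsilon>0$ with the following property. Almost surely, for all large $n$, convex clustering of $n$ independent samples with $\lambda=\Lambda/n$ gives at least $k$ clusters of size at least $\varepsilon n$.

\begin{theorem}\label{converse}
\textbf{(Characterization.)} Let $\mu$ have a density $f$ that is continuous on an open convex set $\Omega\subseteq\R^d$ and zero outside it. The following are equivalent.
\begin{enumerate}
\item The function $f^{-1/(d-1)}$ is convex.
\item For every convex set $K$ with $\mu(K)>0$, samples from $\mu(\cdot\,|\,K)$ satisfy $S_n/n\to0$ almost surely.
\item There is no convex set $K$ with $\mu(K)>0$ such that $\mu(\cdot\,|\,K)$ has two large clusters.
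\end{enumerate}
\end{theorem}

\begin{theorem}\label{many}
\textbf{(Many spurious clusters.)} For every $p>1$ and $k\ge2$, there is a compactly supported density $f$ on $\R^d$ that has $k$ large clusters although $f^{-p/(d-1)}$ is convex.
\end{theorem}

The densities in Theorem \ref{many} have convex support and convex superlevel sets. So the possible number of large clusters jumps from one to infinity at the exponent $-1/(d-1)$. Both theorems rest on a lemma about thin distributions.

\begin{lemma}\label{thin}
Let $w$ be a continuous probability density on $[0,L]$. Let $h>0$ and $t_1<\dots<t_k$ satisfy $w(t_i)>h$ for all $i$, and $\int_Jw<h|J|$ for every closed interval $J\subseteq[0,L]$ that contains two of the $t_i$. Then there is $\sigma>0$ such that the following holds. Every distribution on $[0,L]\times\{y\in\R^{d-1}:\|y\|\le\sigma\}$ whose first coordinate has a density uniformly within $\sigma$ of $w$ has $k$ large clusters.
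\end{lemma}

\begin{proof}
By compactness, $h|J|-\int_Jw\ge2\zeta$ for some $\zeta>0$ and all the intervals $J$ in the statement. Put $\alpha_i=h/w(t_i)<1$ and $\omega=(1-\max_i\alpha_i)/32$. Choose intervals $I_i\subseteq[0,L]$ containing $t_i$, of a common length $s\le\zeta/(2h)$, such that $|w-w(t_i)|\le\omega h/2$ on $I_i$. Take
\[
\sigma=\min\Big(\omega s,\frac{\omega h}2,\frac\zeta{2L}\Big),\qquad\lambda=\frac1{2hn}.
\]
The error terms $o(1)$ below are uniform and hold almost surely, by the Glivenko--Cantelli theorem for the first coordinate.

\textbf{Part 1: the points over $I_i$ fuse.} Write $I_i=[a,a+s]$. Label the points whose first coordinate is in $I_i$ as $x_1,\dots,x_N$, in increasing order of that coordinate. The density of this coordinate is within a factor $1\pm\omega$ of $w(t_i)$ on $I_i$. Hence $N\ge hsn/2$ for large $n$, that is, $\lambda N\ge s/4$.

Let $e$ be the first basis vector and put $\tilde x_j=x_j-2\lambda\alpha_ije$. Since $2\lambda\alpha_i=1/(nw(t_i))$, the first coordinate of $\tilde x_j$ is within $\omega s+o(1)$ of $a$. The points $\tilde x_j$ therefore have diameter at most $4\omega s+o(1)$, which is less than $(1-\alpha_i)\lambda N$ for large $n$. Thus the antisymmetric vectors
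\[
z_{jm}=\alpha_i\operatorname{sign}(j-m)\,e+\frac{\tilde x_j-\tilde x_m}{\lambda N}
\]
have norm at most one. As $\sum_m\operatorname{sign}(j-m)=2j-N-1$, they satisfy $\lambda\sum_mz_{jm}=x_j-\bar x$. By Lemma \ref{known}, the $N$ points lie in one cluster.

\textbf{Part 2: these clusters differ.} Suppose that a cluster of size $M$ has points over $I_i$ and over $I_j$, $i\ne j$. Let $J$ be the smallest interval containing its first coordinates. Lengthening $J$ by at most $2s$ makes it contain $t_i$ and $t_j$, so $\int_Jw\le h|J|-\zeta$. Hence
\[
M/n\le\int_Jw+\sigma L+o(1)<h|J|
\]
for large $n$. But the bounding ball gives $|J|\le2\lambda M=M/(hn)$, a contradiction.
\end{proof}

\begin{proof}\textbf{of Theorem \ref{converse}.}
The class $\Cd$ is closed under conditioning on convex sets. So statement 1 implies statement 2 by Theorem \ref{main}. Clearly 2 implies 3.

Suppose that 1 fails. Then there is a segment in $\Omega$, with $\varphi=f^{-1/(d-1)}$ finite at both ends, on which $\varphi$ somewhere exceeds its affine interpolant $\ell>0$. Pass to the closure of a component of the relatively open set $\{\ell^{d-1}f<1\}$ in this segment. After a rigid motion, the new segment is $[0,L]\times\{0\}$. The function $\ell(t)^{d-1}f(t,0)$ equals $1$ at both ends and is less than $1$ in between.

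Normalize this function to a probability density $w$. Then $w(0)=w(L)>1/L$, so Lemma \ref{thin} applies with $t_1=0$, $t_2=L$ and any $h\in(1/L,w(0))$. For small $\eta>0$, the convex set
\[
K_\eta=\{(t,y):0\le t\le L,\ \|y\|\le\eta\,\ell(t)\}
\]
lies in $\Omega$ and has positive mass. By continuity of $f$, the density of the first coordinate under $\mu(\cdot\,|\,K_\eta)$ tends to $w$ uniformly as $\eta\to0$. So 3 fails.
\end{proof}

\begin{proof}\textbf{of Theorem \ref{many}.}
Let $\psi(t)=1-a\cos(2\pi(k-1)t)$. The second derivative of $(1+t)^p$ is positive on $[0,1]$. So $((1+t)\psi(t))^p$ is convex there when $a\in(0,1)$ is small. Let $f(t,y)$ be proportional to $((1+t)\psi(t))^{-(d-1)}$ on the convex set $\{0\le t\le1,\ \|y\|\le\eta(1+t)\}$, and zero elsewhere. Then $f^{-p/(d-1)}$ is convex.

For every $\eta$, the first coordinate has the density $w$ proportional to $\psi^{-(d-1)}$. It attains its maximum exactly at the $k$ points $t_i=(i-1)/(k-1)$. By compactness, the averages of $w$ over intervals containing two of these points are all less than some $h<\max w$. Lemma \ref{thin} applies once $\eta$ is small.
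\end{proof}

\section{Further Characteristics}
In this section we sharpen Theorem \ref{main} in two directions. The first makes it uniform in the dimension. The second replaces $o(n)$ by a constant.

\subsection{Does the Sample Size Have to Grow with the Dimension?}
For log-concave data it does not. It is enough that the leading principal component does not carry nearly all the variance.

\begin{theorem}\label{dimfree}
\textbf{(Dimension-free bound.)} There is a universal constant $C$ with the following property. Let $\mu$ have a log-concave density on $\R^d$, $d\ge2$, with covariance $\Sigma$, and put $\kappa=1-\|\Sigma\|_{\rm op}/\operatorname{tr}\Sigma$. For all $n$ and $0<\varepsilon\le1/2$, a sample of size $n$ satisfies
\[
\Pr(S_n\ge\varepsilon n)\le3\exp\big(-n(\varepsilon\kappa)^C\big).
\]
\end{theorem}

\begin{proof}
Translate and rescale so that $\mu$ has mean zero and $\operatorname{tr}\Sigma=1$. Let $\mu_n$ be the empirical distribution. Put $q=\varepsilon\kappa\le1/2$, so that universal constants can be absorbed into powers of $q$.

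The inequality of \citet{Carbery01} states that $\mu(P\le t^2\int P\,d\mu)\le C_0t$ for every nonzero, nonnegative quadratic polynomial $P$, with $C_0$ universal. The squared distance to any line has mean at least $\kappa$. So every tube of radius $\eta=\varepsilon\sqrt\kappa/(4C_0)$ has mass at most $\varepsilon/4$.

Put $R=20/\sqrt\varepsilon$, $\delta=q^{C_2}$ and $s=\delta^2$. The universal constant $C_2$ is fixed at the end. We take it large enough that $\delta\le\eta/50$ and $s(1+8/\eta)\le\varepsilon/2$.

\textbf{Part 1: smoothed balls.} For $\|a\|\le R$ and $0\le\rho\le R$, let
\[
\chi_{a,\rho}(x)=\min\big(1,(\rho^2-\|x-a\|^2)_+/s^2\big),\qquad\text{so that}\qquad\one_{B(a,\rho-s)}\le\chi_{a,\rho}\le\one_{B(a,\rho)}.
\]
Let $\Delta'$ be the supremum of $|\int(\chi_{a,\rho}-\chi_{a',\rho'})_+\,d(\mu_n-\mu)|$ over all these parameters. Taking $\rho'=0$ includes the functions $\chi_{a,\rho}$ themselves.

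We bound $\E\Delta'$ by symmetrization and two uses of the contraction inequality \citep[Chapter 11]{Boucheron13}. This reduces the problem to the Rademacher average of the functions $s^{-2}(\rho^2-\|a\|^2+2\ip ax-\|x\|^2)$. The last term does not depend on the parameters and drops out. Since $\E\|x_1\|^2=1$, we get $\E\Delta'\le C'R^2/(s^2\sqrt n)$ with $C'$ universal.

The theorem is trivial if $nq^C\le1$. Otherwise, with $C$ large in terms of $C_2$, we have $\E\Delta'\le s/2$. The bounded differences inequality then gives $\Pr(\Delta'>s)\le e^{-ns^2/2}$. Also, the complement of $B(0,2/\sqrt\varepsilon)$ has mass at most $\varepsilon/4$. By Hoeffding's inequality it contains fewer than $\varepsilon n$ points, except with probability $e^{-n\varepsilon^2}$. It remains to show that $S_n<\varepsilon n$ outside these two exceptional events.

\textbf{Part 2: two large clusters are impossible.} Suppose that $V_1,V_2$ have size at least $\varepsilon n$, and put $\Lambda=\lambda n$. As in the proof of Theorem \ref{main}, $\Lambda<8/\sqrt\varepsilon$. Each $V_l$ has a point in $B(0,2/\sqrt\varepsilon)$, so $\|c_l\|\le10/\sqrt\varepsilon$. All the balls used below thus have admissible parameters. We have $\mu(B(c_l,r_l+s))\ge\varepsilon-s>\varepsilon/4$, which forces $r_l+s>\eta$. Hence
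\begin{equation}\label{ranges}
\eta/2\le r_l\le\Lambda\le R.
\end{equation}

Put $s'=s+4s/\Lambda\le\varepsilon/2$. Part 2 of Lemma \ref{gap} and the bound $\Delta'\le s$ give
\[
\mu(B_l)\ge r_l/\Lambda-s'\ge\varepsilon/2,\qquad\text{hence}\qquad\int_{B_l}y_l^4\,d\mu\ge\tau:=\frac\varepsilon4\Big(\frac\eta R\Big)^4.
\]
The same two facts give, for $0<t<2\delta$,
\[
\mu\big(B(c_l+\delta e_l,r_l+\delta-t)\setminus B_l\big)\le\mu_n\big(B(c_l+\delta e_l,r_l+\delta+s-t)\setminus B_l\big)+s'.
\]
We integrate over $t$ and use Part 1 of Lemma \ref{gap} to get $\int g_l\,d\mu\le(\delta+s)^2/\Lambda+2\delta s'$. Lemma \ref{twoball}, divided by $\delta^2$, now shows that for some $l$,
\[
(r_1+r_2)\Big(\frac{(1+\delta)^2}\Lambda+\frac{2s'}\delta\Big)\ge(r_1+r_2-50\delta)\Big(\frac1\Lambda-\frac{s'}{r_l}\Big)+\frac\tau{800}.
\]
The terms $(r_1+r_2)/\Lambda$ cancel. By \eqref{ranges} and $s=\delta^2$, what remains is $q^{C_1}\le\tau\le q^{-C_1}\delta$, with a universal $C_1$ that does not depend on $C_2$. This is impossible if $C_2>2C_1$.
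\end{proof}

\subsection{What Does the Dendrogram Look Like?}
Theorem \ref{main} leaves room for small and intermediate clusters. Under mild assumptions, which hold for every log-concave density, these do not occur either.

\begin{theorem}\label{tree}
\textbf{(One core and singletons.)} Let $\mu\in\Cd$ have a bounded density and a finite mean. Put $N_d=1$ for $d\ge3$ and $N_2=2$. There is $\varepsilon>0$ such that, with probability tending to one, the following holds for all $\lambda>0$. At most one cluster has more than $N_d$ points, and such a cluster has at least $\varepsilon n$ points. In particular, $\Pr(S_n\le N_d)\to1$.
\end{theorem}

For $d\ge3$ this determines the shape of the dendrogram. All points stay separate up to a critical value of $\lambda$. At that value a positive fraction of them fuse at once. Afterwards this core only absorbs singletons. In the plane the same holds up to isolated pairs, which reflect the closest distance being of order $1/n$. The theorem gives a rigorous form to the abrupt changes that \citet{Nguyen21} observed on uniform data.

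\begin{proof}
By Theorem \ref{main}, it suffices to find $\varepsilon\in(0,1/2)$ such that clusters of size $N_d<N<\varepsilon n$ are absent with probability tending to one. The constants $C_1,C_2,\dots$ in this proof depend only on $\mu$.

\textbf{Part 1: decay of the density.} Choose $s$ so that $\{\varphi\le s\}$ has positive volume, and choose $x_0$ in this set. The convex set $\{\varphi\le2s\}$ has positive finite volume, so it lies in some ball $B(x_0,R)$. By convexity, $\varphi(x)\ge s\|x-x_0\|/R$ outside this ball. As $f$ is bounded,
\begin{equation}\label{decay}
f(x)\le C_1(1+\|x\|)^{-(d-1)}.
\end{equation}

\textbf{Part 2: small clusters have small balls.} Put $W_i=1+\|x_i\|$ and $m=\E W_1$. With probability tending to one, $\sum_i\|x_i\|\le mn$. Then at least $n/2$ points have norm at most $2m$. If $\lambda n\ge8m$, they lie in one cluster by Lemma \ref{known}. Its mean has norm at most $2m$ and its ball has radius at least $\lambda n/2$. So every point outside it has norm at least $\lambda n/4$. Whatever $\lambda$ is, we conclude that $\lambda n\le8mW_i$ for every $i$ in a cluster $V$ of size $N<n/2$.

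Summing over $V$ gives $\lambda N\le8mn^{-1}\sum_{i\in V}W_i$. Fix $\eta\le1/4$. By truncation and the law of large numbers, there is $\varepsilon\in(0,1/2)$ such that, with probability tending to one, this bound is at most $\eta$ for all index sets $V$ of size less than $\varepsilon n$. Thus every cluster $V$ of size $N<\varepsilon n$ satisfies
\[
\lambda N\le t_{i,N}:=\min(8mW_iN/n,\ \eta)\qquad(i\in V).
\]
In particular, $B(x_i,2t_{i,N})$ contains at least $N-1$ other sample points. This last event does not involve $\lambda$.

\textbf{Part 3: counting.} By \eqref{decay},
\[
\mu\big(B(x_i,2t_{i,N})\big)\le C_2W_i^{-(d-1)}t_{i,N}^d\le C_3(N/n)^{d-1}t_{i,N}.
\]
Also $\binom{n-1}{N-1}\le(2en/N)^{N-1}$. Given $x_i$, the event in Part 2 therefore has probability at most
\[
\big(C_4(N/n)^{d-2}t_{i,N}\big)^{N-1}.
\]
The constant $C_4$ does not depend on $\eta$, so we choose $\eta$ with $C_4\eta\le1/2$. We have $t_{i,N}\le8mN\min(W_i/n,1)$. Summing over $i$ and $N>N_d$ bounds the total probability by
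\begin{align*}
&C_5\,\E\big[\min(W_1/n,1)\big]\sum_{N\ge2}N^22^{-N}&&\text{if }d\ge3,\\
&C_5\,\E\big[n\min(W_1/n,1)^2\big]\sum_{N\ge3}N^22^{-N}&&\text{if }d=2.
\end{align*}
Both integrands tend to zero pointwise and are at most $W_1$. Dominated convergence finishes the proof.
\end{proof}

\section{Conclusions}
We have studied when unweighted convex clustering treats a distribution on $\R^d$, $d\ge2$, as a single group. There are three main findings.
\begin{itemize}
\item If $f^{-1/(d-1)}$ is convex, no choice of $\lambda$ produces two large clusters. In contrast to k-means, two large clusters are evidence against every log-concave model.
\item Among continuous densities, this condition is equivalent to the absence of splits in all convex restrictions. With any weaker exponent, a unimodal density can have arbitrarily many large clusters.
\item For log-concave data the bound on large clusters is dimension-free. In each fixed dimension $d\ge3$, with high probability every solution consists of singletons and at most one core.
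\end{itemize}

Two questions remain open here. 1) Our mixture result counts only nearly pure clusters. It would be useful to bound the number of all large clusters of a mixture of $k$ Gaussians. 2) Weighted penalties can recover nonconvex clusters \citep{Dunlap22}, so they have no disjoint bounding balls. We do not know which weights preserve the guarantee against spurious clusters.

\begin{thebibliography}{99}

\bibitem[Borell(1975)]{Borell75}
C.~Borell. Convex set functions in $d$-space. \emph{Periodica Mathematica Hungarica}, 6:111--136, 1975.

\bibitem[Boucheron et~al.(2013)]{Boucheron13}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Carbery and Wright(2001)]{Carbery01}
A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters}, 8:233--248, 2001.

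\bibitem[Chandrasekaran et~al.(2009)]{Chandrasekaran09}
K.~Chandrasekaran, A.~Deshpande, and S.~Vempala. Sampling $s$-concave functions: The limit of convexity based isoperimetry. In \emph{APPROX-RANDOM}, 2009.

\bibitem[Chiquet et~al.(2017)]{Chiquet17}
J.~Chiquet, P.~Gutierrez, and G.~Rigaill. Fast tree inference with weighted fusion penalties. \emph{Journal of Computational and Graphical Statistics}, 26:205--216, 2017.

\bibitem[Dunlap and Mourrat(2022)]{Dunlap22}
A.~Dunlap and J.-C. Mourrat. Local versions of sum-of-norms clustering. \emph{SIAM Journal on Mathematics of Data Science}, 4, 2022. arXiv:2109.09589.

\bibitem[Dunlap and Mourrat(2024)]{Dunlap24}
A.~Dunlap and J.-C. Mourrat. Sum-of-norms clustering does not separate nearby balls. \emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2104.13753.

\bibitem[Hocking et~al.(2011)]{Hocking11}
T.~D. Hocking, A.~Joulin, F.~Bach, and J.-P. Vert. Clusterpath: An algorithm for clustering using convex fusion penalties. In \emph{ICML}, 2011.

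\bibitem[Jiang et~al.(2020)]{Jiang20}
T.~Jiang, S.~Vavasis, and C.~W. Zhai. Recovery of a mixture of Gaussians by sum-of-norms clustering. \emph{Journal of Machine Learning Research}, 21, 2020. arXiv:1902.07137.

\bibitem[Lindsten et~al.(2011)]{Lindsten11}
F.~Lindsten, H.~Ohlsson, and L.~Ljung. Clustering using sum-of-norms regularization: With application to particle filter output computation. In \emph{IEEE Statistical Signal Processing Workshop}, 2011.

\bibitem[Lov\'asz and Simonovits(1993)]{Lovasz93}
L.~Lov\'asz and M.~Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures \& Algorithms}, 4:359--412, 1993.

\bibitem[Nguyen and Mamitsuka(2021)]{Nguyen21}
C.~H. Nguyen and H.~Mamitsuka. On convex clustering solutions. arXiv:2105.08348, 2021.

\bibitem[Panahi et~al.(2017)]{Panahi17}
A.~Panahi, D.~Dubhashi, F.~D. Johansson, and C.~Bhattacharyya. Clustering by sum of norms: Stochastic incremental algorithm, convergence and cluster recovery. In \emph{ICML}, 2017.

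\bibitem[Pelckmans et~al.(2005)]{Pelckmans05}
K.~Pelckmans, J.~De~Brabanter, J.~Suykens, and B.~De~Moor. Convex clustering shrinkage. In \emph{PASCAL Workshop on Statistics and Optimization of Clustering}, 2005.

\bibitem[Radchenko and Mukherjee(2017)]{Radchenko17}
P.~Radchenko and G.~Mukherjee. Convex clustering via $l_1$ fusion penalization. \emph{Journal of the Royal Statistical Society, Series B}, 79:1527--1546, 2017. arXiv:1412.0753.

\bibitem[Sun et~al.(2021)]{Sun21}
D.~Sun, K.-C. Toh, and Y.~Yuan. Convex clustering: Model, theoretical guarantee and efficient algorithm. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Vapnik and Chervonenkis(1971)]{Vapnik71}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16:264--280, 1971.

\bibitem[Zhu et~al.(2014)]{Zhu14}
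C.~Zhu, H.~Xu, C.~Leng, and S.~Yan. Convex optimization procedure for clustering: Theoretical revisit. In \emph{Advances in Neural Information Processing Systems}, 2014.

\end{thebibliography}

\end{document}
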